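# Judicial Sentencing Prediction Based on Minimal Lifts: A Square-Root Law and a Logarithmic-Regret Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mechanistic sentencing model is non-convex in its weights, and current prediction theory handles this by expanding it into a linear regression of exponential dimension $p$. For intentional injury, 38 weights become 565,248. We ask how many parameters are needed if any continuous reparameterization is allowed, provided that the loss of each case becomes quasiconvex. When all sentencing factors are real-valued, the answer is exactly $p$. When $s$ primary factors are binary, it is exactly $p/2^s+2^s-1$ as long as $4^s\le p$. For larger $s$ it is $2\sqrt p-1$ up to a relative error of about 6%. The upper bounds come from a linear-fractional form of the model. The lower bounds come from reducing continuous reparameterizations to sets of monomials and applying Mantel's theorem. For the fractional form we design a projection-free adaptive predictor with $O(p)$ cost per case and $O(\kappa\sqrt p\log n)$ accumulated regret, where $\kappa$ is the spread of a product of primary multipliers. No excitation condition is required. For intentional injury, the least dimension lies between 1,503 and 1,575.

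## I. Introduction

A sentencing predictor should follow the calculation prescribed by law, and its guarantees should hold for dependent and poorly excited data. These requirements are hard to meet together. The prescribed calculation multiplies unknown weights, whereas most adaptive prediction theory concerns linearly parameterized models. The usual remedy is overparameterization. Earlier work bearing on its cost falls into two groups.

First, overparameterization underlies recent sentencing algorithms. Building on the saturated model of [1], Jin, Zheng and Guo [2] treated each product of weights as a new parameter, as is customary for Hammerstein systems [3]. The quasi-Newton algorithm of Zhang and Guo [4] has logarithmic regret for such a regression without excitation, but it maintains $p\times p$ matrices. Dai, Zheng, Wang and Guo [5] observed that this is infeasible at $p=565{,}248$. They used an adaptive stochastic gradient (ASG) algorithm, with $O(p)$ cost and regret $o(n^{1/2}\log^{\alpha/2}n)$, $\alpha>1$, to initialize a hybrid model.

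Second, the dimension of linearizations has been studied in geometry and learning theory. Agarwal and Matoušek [6] found the smallest linear expansion of a given polynomial. Reductions of learning problems to convex ones were investigated in [7]. The related notion of sign rank admits strong lower bounds by margin methods [8], [9]. Those methods need no continuity, but we know of no way to obtain exact dimensions for the sentencing model from them. Closest to our technique are Timorin's study of smooth maps taking lines to plane curves [10] and the use of monomial degeneration to bound ranks of Hermitian forms [11].

To our knowledge, it has not been determined how far a nonlinear change of parameters can shrink the expansion in [5]. Our contributions are the following.

- We show that binary primary factors can be moved to a denominator. This gives an exact representation with roughly $2\sqrt p$ parameters when there are enough such factors.
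- We prove lower bounds for all continuous reparameterizations. They are exact for $4^s\le p$ and within about 6% otherwise. In particular, the classical Kronecker overparameterization of a bilinear model is minimal.
- We give a predictor with the same order of worst-case cost as ASG and with logarithmic regret. Its dimension factor is $\kappa\sqrt p$, in place of the $p$ of Newton-type bounds for the full expansion.

Section II defines the model and its lifts. Section III presents the algorithm, and Section IV states the theorems. Section V evaluates them for intentional injury, and Section VI concludes. The proofs are in the Appendix.

## II. The Sentencing Model and Its Lifts

We consider the mechanistic model used in the first stage of [5]:

$$z_{k+1}=S_k\big(f(\chi_k,\vartheta^*)+w_{k+1}\big),\tag{1}$$

$$f(\chi,\vartheta)=\Big(a+\sum_{l=1}^{m_0}b_lx^{(l)}\Big)\prod_{i=1}^{m_1}\big(1+p_iv^{(i)}\big)\Big(1+e+\sum_{j=1}^{m_2}q_ju^{(j)}\Big).\tag{2}$$

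Here $S_k$ clips to the statutory range $[L_k,U_k]$, and $w_{k+1}$ is noise. A case $\chi=(a,x,v,u)$ consists of the starting point, the penalty-determining factors, the primary factors and the other factors. We allow any $m_0\ge1$ and $m_1,m_2\ge0$. The weights $\vartheta=(b,p_1,\dots,p_{m_1},e,q)$ range over a nonempty open set $\Omega$ on which every $p_i>-1$. Multiplying out (2) gives a linear regression of dimension

$$p=2^{m_1}(m_0+1)(m_2+1).$$

Fix a nonempty open interval $\mathcal I$ of starting points. For $0\le s\le m_1$, let $\mathcal X_s$ be the set of cases with $a\in\mathcal I$, with $v^{(1)},\dots,v^{(s)}\in\{0,1\}$, and with all other entries of $x,v,u$ in $[0,1]$. Let $\mathcal X_{\rm bin}\subset\mathcal X_s$ consist of the cases in which all entries of $x,v,u$ are binary.

**Definition 1.** A *lift* of dimension $d$ over a case set $\mathcal X$ consists of a convex set $\mathcal C\subset\mathbb R^d$, a continuous map $\Theta:\Omega\to\mathcal C$, and functions $F_\chi:\mathcal C\to\mathbb R$ for $\chi\in\mathcal X$, such that

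$$F_\chi(\Theta(\vartheta))=f(\chi,\vartheta)$$

and the sets $\{F_\chi<y\}$ and $\{F_\chi>y\}$ are convex for every real $y$. The least dimension of a lift is denoted by $d^*(\mathcal X)$.

**Remark 1.** The convexity condition says precisely that $(y-F_\chi)^2$ is quasiconvex for every $y$. It covers linear expansions and regressions with arbitrary case-dependent monotone links, including logarithmic transformations. Nothing is assumed about how $F_\chi$ depends on $\chi$.

Our construction starts from the identity

$$\frac1{1+p_iv}=1-\frac{p_i}{1+p_i}\,v,\qquad v\in\{0,1\}.$$

Choose $0\le m\le s$ and define the column vectors

$$\phi=(a,x)\otimes\bigotimes_{i>m}(1,v^{(i)})\otimes(1,u),\qquad \alpha=(1,b)\otimes\bigotimes_{i>m}(1,p_i)\otimes(1+e,q),$$

$$\psi=\bigotimes_{i\le m}(1,v^{(i)}),\qquad \beta=\bigotimes_{i\le m}\Big(1,-\frac{p_i}{1+p_i}\Big).$$

Then

$$f(\chi,\vartheta)=\frac{\phi^\top\alpha}{\psi^\top\beta}.\tag{3}$$

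The stacked vector $\theta(\vartheta)=(\alpha,\beta)$ has

$$N_m=p/2^m+2^m$$

entries. Let $\mathcal C$ be the set of all vectors $(\alpha,\beta)$ for which the first entry of $\beta$ is $1$ and $\psi^\top\beta>0$ for every binary $v$. On $\mathcal C$, comparing the ratio (3) with $y$ is a linear inequality. Hence (3) is a lift of dimension $N_m-1$. For $m=0$ it is the expansion of [5].

## III. A Projection-Free Adaptive Algorithm

A sum of quasiconvex losses need not be quasiconvex, so a lift does not by itself give a predictor. This section constructs one for (3).

### A. Notations and Assumptions

Let $\{\mathcal F_k\}$ be a filtration to which $\{w_k\}$ is adapted. Write $f_k=f(\chi_k,\vartheta^*)$ and $\theta=\theta(\vartheta^*)$, and let $\phi_k,\psi_k$ be the regressors of the $k$-th case. All constants below are deterministic.

**Assumption 1.** The case $\chi_k$ is $\mathcal F_k$-measurable, and its first $m$ primary factors are binary. There are constants $B$ and $K$, with $B$ known, such that $|f_k|\le B$ and $\|\phi_k\|^2+B^2\|\psi_k\|^2\le K$.

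**Assumption 2.** The thresholds are $\mathcal F_k$-measurable, and $0<U_k-L_k\le\Delta$.

**Assumption 3.** The function $G_k(y)=E[S_k(y+w_{k+1})\mid\mathcal F_k]$ is known and differentiable, and $G_k'\ge\underline g>0$ on $[-B,B]$.

The true denominator

$$D_k=\prod_{i\le m}(1+p_i^*v_k^{(i)})^{-1}$$

takes finitely many positive values. Fix bounds $0<\underline D\le D_k\le\overline D$ and put $\kappa=\overline D/\underline D$. The algorithm does not use these bounds.

### B. The Algorithm

Put $\Phi_k(y)=(\phi_k,-y\psi_k)$. By (3),

$$\theta^\top\Phi_k(y)=D_k(f_k-y).\tag{4}$$

The algorithm regresses its own past residuals on these vectors. It then predicts at a point where the fitted residual vanishes.

**Algorithm 1.** Set $\zeta_0=0\in\mathbb R^{N_m}$ and $P_0=I$. For $k=0,1,\dots$:

1. If the affine function $y\mapsto\zeta_k^\top\Phi_k(y)$ has a zero in $[-B,B]$, let $y_k$ be the least one. Otherwise let $y_k=B$ if the function is positive there, and $y_k=-B$ if it is negative.
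2. Predict $\hat z_{k+1}=G_k(y_k)$ and observe $\varepsilon_{k+1}=z_{k+1}-\hat z_{k+1}$.
3. With $\Phi_k=\Phi_k(y_k)$ and $\gamma_k=\Phi_k^\top P_k\Phi_k$, update

$$\zeta_{k+1}=\zeta_k+\frac{P_k\Phi_k}{1+\gamma_k}\big(\varepsilon_{k+1}-\zeta_k^\top\Phi_k\big),\qquad P_{k+1}=P_k-\frac{P_k\Phi_k\Phi_k^\top P_k}{1+\gamma_k}.$$

Each step takes $O(N_m^2)$ operations and one evaluation of $G_k$. The memory is $O(N_m^2)$.

**Remark 2.** Clearing the denominator of a rational model goes back to Levy [12]. Here the multiplier is the predictable quantity $y_k$, so the current noise does not enter the regressor. Step 1 is the root rule of defensive forecasting [13]. The analysis uses the least-squares potential of [14] in the manner of the second-order perceptron [15].

## IV. Dimension and Prediction Theory

Our main result shows that no continuous reparameterization does appreciably better than (3).

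**Theorem 1.** *For every $\Omega$ and $\mathcal I$ as in Section II:*

*(i) If $4^s\le p$, then*

$$d^*(\mathcal X_s)=\frac p{2^s}+2^s-1.$$

*(ii) If $4^s\ge p$, then*

$$2\sqrt p-1\;\le\; d^*(\mathcal X_{\rm bin})\;\le\; d^*(\mathcal X_s)\;\le\;\frac3{\sqrt2}\sqrt p-1.$$

*Both upper bounds are achieved by lifts of the form (3).*

**Remark 3.** Taking $s=0$ shows that the expansion of [5] is optimal for real-valued factors. Taking also $m_1=0$ shows that a product of two linear forms, of lengths $m_0+1$ and $m_2+1$, needs $(m_0+1)(m_2+1)$ parameters. Since $\Omega$ may be arbitrarily small, prior interval bounds on the weights do not reduce these dimensions.

We next turn to prediction. As in [5], the regret at time $k$ is $R_k=(G_k(f_k)-\hat z_{k+1})^2$.

**Theorem 2.** *Under Assumptions 1–3, for every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies for all $n$*

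$$\sum_{k=0}^{n-1}R_k\le\frac{2\kappa\Delta^2}{\underline g}\Big[N_m\log\Big(1+\frac{nK}{N_m}\Big)+\log\frac2\delta\Big]+\frac{\underline g\,\|\theta\|^2}{2\underline D\,\overline D}.\tag{5}$$

*If $s$ primary factors are binary and $4^s\ge p$, then $m$ can be chosen so that time per case and memory are $O(p)$, and*

$$\limsup_{n\to\infty}\frac1{\log n}\sum_{k=0}^{n-1}R_k\le\frac{3\sqrt2\,\kappa\Delta^2}{\underline g}\sqrt p\qquad a.s.$$

**Remark 4.** If the first $m$ primary factors are mitigating and together never reduce a sentence by more than 90%, one may take $\kappa=10$. If many strong reductions occur in a single case, $\kappa$ can be exponential in $m$, and a smaller $m$ may be preferable in (5). One could also obtain logarithmic regret cheaply by running a separate Newton algorithm for each pattern $v$. That approach still estimates $p$ free parameters, and its worst-case bound is of order $p\log n$.

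The matrix $P_n$ also retains enough information to return to interpretable weights.

**Corollary 1.** *Under Assumptions 1–3, let $\mathcal K\subset\Omega$ be a compact set containing $\vartheta^*$, and let $\hat\vartheta_n$ minimize $\theta(\vartheta)^\top P_n^{-1}\theta(\vartheta)$ over $\mathcal K$. Then*

$$\sum_{k=0}^{n-1}\big(f(\chi_k,\hat\vartheta_n)-f_k\big)^2=O(\log n)\qquad a.s.$$

This minimization is non-convex. It is not needed for prediction.

## V. A Sentencing Example

The intentional injury model of [5] has $(m_0,m_1,m_2)=(2,13,22)$. Theorem 1 and the lift (3) give the following values.

| Binary primary factors $s$ | Least dimension $d^*(\mathcal X_s)$ |
|---|---|
| 0 | 565,248 |
| 1 | 282,625 |
| 5 | 17,695 |
| 9 | 1,615 |
| 10 to 13 | between 1,503 and 1,575 |

All 13 primary factors listed in [5], such as attempt or excessive self-defense, are yes-or-no circumstances. The last row therefore applies, with $m=10$. The symmetric matrix $P_k$ then has about $1.24\times10^6$ distinct entries, or 2.2 times the length of the ASG parameter vector. A dense Newton matrix for the full expansion has about $1.6\times10^{11}$. These figures are dimension counts, and we have not run experiments on judicial data.

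## VI. Conclusion

We have determined, exactly or to within about 6%, how many parameters a continuous quasiconvex reparameterization of the sentencing model needs. Each binary primary factor roughly halves this number until it approaches $2\sqrt p$, below which no lift exists. At that size a second-order predictor has the same order of cost as a dense gradient step on the full expansion.

The lower bounds concern exact representations and use a starting point that varies in an interval. Approximate lifts and finite case sets can be smaller and are not covered. The exact value in Theorem 1(ii) remains open, as does the necessity of $\kappa$ in Theorem 2.

## VII. Appendix

We use three groups of standard facts. Here $H^\sigma$ denotes the $L^2$ Sobolev space.

**Lemma 1** ([16, Section II.5], [17, Chapter 13]). *Let $\sigma\ge0$.*

*(a) If $h\in H^\sigma(\mathbb R^2)$ has compact support, then its Radon transform $(a,y)\mapsto\int h(t,y-at)\,dt$ belongs to $H^{\sigma+1/2}_{\rm loc}$.*

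*(b) A smooth function of finitely many locally bounded $H^\sigma_{\rm loc}$ functions belongs to $H^\sigma_{\rm loc}$.*

**Lemma 2** (Mantel [18]; Ostrowski, see [19]).

*(a) A triangle-free graph on $N$ vertices has at most $N^2/4$ edges.*

*(b) The Newton polytope of a product of nonzero polynomials is the Minkowski sum of their Newton polytopes. In particular, it has at least as many vertices as each of them.*

**Lemma 3** (Hoeffding's lemma and Ville's inequality). *Let $\{\nu_{k+1}\}$ be martingale differences, each conditionally confined to an interval of length $\Delta$. Let $\{t_k\}$ be adapted and let $\eta>0$. With probability at least $1-\delta/2$, for all $n$,*

$$\sum_{k<n}t_k\nu_{k+1}\le\eta\sum_{k<n}t_k^2+\frac{\Delta^2}{8\eta}\log\frac2\delta .$$

The next lemma extracts polynomial identities from continuity alone. Its last step is a jet argument of the kind used for smooth maps in [10]. Gaining regularity by averaging is a familiar device for functional equations [20]. We identify $(a,y)$ with the line $\ell=\{\omega\in\mathbb R^2:a\omega_1+\omega_2=y\}$.

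**Lemma 4.** *Let $Q\subset\mathbb R^2$ be nonempty and open, let $\Xi$ be a nonempty set, and let $\Psi:Q\times\Xi\to\mathbb R^N\setminus\{0\}$ be continuous in its first argument. Suppose that for every line $\ell$ with $a\in\mathcal I$, the set $\Psi((\ell\cap Q)\times\Xi)$ does not span $\mathbb R^N$.*

*Then there are an open disc $Q'\subset Q$ and an open interval $\mathcal I'\subset\mathcal I$ with the following property. For each $\omega^0\in Q'$ there is a nonzero $\pi\in\mathbb R[a]^N$ such that*

$$\pi(a)^\top\Psi(\omega,\xi)=0$$

*whenever $a\in\mathcal I'$, $\omega\in Q'$, $\xi\in\Xi$ and $a\omega_1+\omega_2=a\omega^0_1+\omega^0_2$.*

**Proof.** *Step 1: a minimal pair of subspace fields.* Consider the span of a family of continuous vector functions, each defined on an open set. The set where this span has the largest dimension is open, and the span varies continuously there. We use this fact repeatedly.

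Let $T$ and $E$ be continuous fields of subspaces of $\mathbb R^N$, each of constant dimension. Let them be defined on open sets $Q_1\subset Q$ of points and $\Lambda\subset\mathcal I\times\mathbb R$ of lines, respectively. Call $(T,E)$ *admissible* if:

- $\dim E<N$, and $\Psi(\omega,\Xi)\subset T(\omega)$ for $\omega\in Q_1$;
- $T(\omega)\subset E(\ell)$ whenever $\omega\in Q_1$ lies on $\ell\in\Lambda$;
- at least one such incidence occurs.

We always discard the points and lines that occur in no incidence. The remaining domains are open.

An admissible pair exists. Take $T(\omega)=\operatorname{span}\Psi(\omega,\Xi)$ on the set $Q_1$ where its dimension is largest. Then take $E(\ell)=\sum_{\omega\in\ell\cap Q_1}T(\omega)$ on the set of lines where its dimension is largest. Call an admissible pair *minimal* if $\dim E-\dim T$ is as small as possible.

*Step 2: smoothing.* Let $\Pi_T,\Pi_E$ be the orthogonal projections of a minimal pair, and suppose $\Pi_T\in H^\sigma_{\rm loc}$. Choose a nonzero $\eta\ge0$ in $C_c^\infty(Q_1)$ and set

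$$M(a,y)=\int(\eta\Pi_T)(t,y-at)\,dt .$$

This matrix is continuous and positive semidefinite, and it is not identically zero on $\Lambda$. Its range is the sum of the spaces $T(\omega)$ with $\omega\in\ell$ and $\eta(\omega)>0$. Hence its range lies in $E(\ell)$.

Restrict to $\{\eta>0\}$ and to the subset of $\Lambda$ where $M$ has the largest rank. There $(T,\operatorname{range}M)$ is admissible, so minimality gives $\operatorname{range}M=E$. Since the rank is constant, $\Pi_E$ is locally a smooth function of $M$, namely a spectral projection. Lemma 1 gives $\Pi_E\in H^{\sigma+1/2}_{\rm loc}$.

Now choose a nonzero smooth $\eta'\ge0$ with compact support in the new set of lines, and set

$$M'(\omega)=\int\big(\eta'(I-\Pi_E)\big)(a,a\omega_1+\omega_2)\,da .$$

Its kernel is the intersection of the spaces $E(\ell)$ with $\omega\in\ell$ and $\eta'(\ell)>0$. Hence the kernel contains $T(\omega)$. Restrict to $\{\eta'>0\}$ and to the part of the current point domain where $M'$ has the largest rank, which is positive. There $(\ker M',E)$ is admissible, so $\ker M'=T$. Since $M'$ is also a Radon transform, Lemma 1 gives $\Pi_T\in H^{\sigma+1}_{\rm loc}$.

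Start from $\sigma=0$ and repeat this $N+2$ times. By Sobolev embedding, we obtain a minimal pair with $\Pi_T\in C^N$.

*Step 3: differentiation along lines.* Put $\nabla_a=\partial_{\omega_1}-a\partial_{\omega_2}$ and

$$J_i(\omega,a)=[\Pi_T,\ \nabla_a\Pi_T,\ \dots,\ \nabla_a^i\Pi_T],\qquad 0\le i\le N.$$

The pairs $(\omega,a)$ describing incidences form a nonempty open set. Inside it choose a product $Q'\times\mathcal I'$ of a disc and an interval on which every $J_i$ has constant rank.

All columns of $J_i$ lie in the corresponding $E(\ell)$, so all these ranks are below $N$. Hence $J_i$ and $J_{i+1}$ have the same rank for some $i<N$. It follows that $\nabla_aJ_i=J_i\Gamma$, where $\Gamma=J_i^+\nabla_aJ_i$ is continuous and $J_i^+$ is the pseudoinverse. By uniqueness for linear differential equations, the left kernel of $J_i(\cdot,a)$ is constant along each chord of $Q'$ in direction $(1,-a)$.

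For fixed $\omega^0$, the matrix $J_i(\omega^0,a)$ is polynomial in $a$ and has rank below $N$ on $\mathcal I'$. It therefore has a nonzero polynomial left null vector $\pi(a)$. For $a\in\mathcal I'$, this vector annihilates $\Pi_T$, and hence $\Psi$, along the chord through $\omega^0$. ∎

For a nonzero finite-dimensional space $\mathcal V\subset\mathbb R[\vartheta]$, let $Z(\mathcal V)$ consist of $0$ and all polynomials of degree at most $m_1+2$ that divide a nonzero element of $\mathcal V$. Let $\bar d$ be the largest degree in $\mathcal V$. Then a polynomial $g$ of degree at most $m_1+2$ lies in $Z(\mathcal V)$ exactly when the linear map

$$\mathcal V\times\mathbb R[\vartheta]_{\le\bar d}\to\mathbb R[\vartheta],\qquad (h_0,h)\mapsto h_0-gh,$$

is not injective. Thus $Z(\mathcal V)$ is an algebraic set, closed under scalar multiplication.

**Lemma 5.** *Let $\mathcal X$ be $\mathcal X_s$ or $\mathcal X_{\rm bin}$, and suppose there is a lift of dimension $N-1$ over $\mathcal X$. Then there is a polynomial space $\mathcal V$ with $\dim\mathcal V\le N$ such that $f(\chi,\cdot)-y\in Z(\mathcal V)$ for every real $y$ and every $\chi\in\mathcal X$ with $x\ne0$.*

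**Proof.** *Step 1: construction of $\mathcal V$.* For a nonempty open $O\subset\Omega$, let $\mathcal M_O$ be the $\mathbb R[\vartheta]$-module of functions on $O$ generated by the entries of $\Psi=(1,\Theta)$. It is torsion-free, because these functions are continuous and a nonzero polynomial is nonzero on a dense set.

Choose $O$ so that this module has the least rank. Restriction to a smaller open set is then a surjection between torsion-free modules of equal rank, so it is injective. Thus an element of $\mathcal M_O$ that vanishes on a nonempty open set is zero.

Intersect $\mathcal C$ with the affine hull of $\Theta(O)$ and use coordinates in that hull. This leaves the module unchanged and can only decrease $N$. We may therefore assume that the entries of $\Psi$ are linearly independent over $\mathbb R$ on $O$.

A finitely generated torsion-free module embeds in a free module of finite rank. Compose such an embedding of $\mathcal M_O$ with $(h_i)\mapsto\sum_i b_1^{\,in_1}h_i$, where $n_1$ exceeds all degrees occurring in the images of the entries of $\Psi$. This gives a module homomorphism $\tau:\mathcal M_O\to\mathbb R[\vartheta]$ for which the entries of $\tau\Psi$ remain linearly independent over $\mathbb R$. Let $\mathcal V$ be their span.

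*Step 2: reduction to lines.* Fix $x\ne0$, $v$ and $u$, and write

$$f=aW+\widetilde W,\qquad W=\prod_i(1+p_iv^{(i)})\,(1+e+q^\top u),\qquad \widetilde W=(b^\top x)W.$$

Choose $l$ with $x^{(l)}\neq0$. The Jacobian of $(W,\widetilde W)$ with respect to $(e,b_l)$ is a nonzero polynomial. Hence $\omega=(W,\widetilde W)$ gives the first two coordinates of a chart $Q\times\Xi$ in $O$.

Suppose a line $(a,y)$ with $a\in\mathcal I$ meets $Q$. The sets $\{F_\chi<y\}$ and $\{F_\chi>y\}$ are nonempty, disjoint and convex, so a hyperplane separates them weakly. Every parameter over the line is a limit of parameters from each side. By continuity, $\Theta$ maps it into that hyperplane. Lemma 4 therefore applies.

*Step 3: divisibility.* Fix $\omega^0\in Q'$, and let $\pi$, of degree $n_0$, be given by Lemma 4. Define

$$\hat\pi=(W-\omega^0_1)^{n_0}\,\pi\Big(\frac{\omega^0_2-\widetilde W}{W-\omega^0_1}\Big)\in\mathbb R[\vartheta]^N .$$

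The module element $\hat\pi^\top\Psi$ vanishes over an open wedge with vertex $\omega^0$. It is therefore zero, and applying $\tau$ gives $\hat\pi^\top\tau\Psi=0$.

For real $a$, put $y=a\omega_1^0+\omega_2^0$ and $g=aW+\widetilde W-y$. Modulo $g$ we have $\omega_2^0-\widetilde W\equiv a(W-\omega_1^0)$. Consequently

$$g\ \text{ divides }\ (W-\omega_1^0)^{n_0}\,\pi(a)^\top\tau\Psi .$$

A common factor of $g$ and $W-\omega_1^0$ cannot involve $b$. It must then divide both $x^{(l)}W$ and $aW-y$, and hence $y$. So for $y\ne0$, the polynomial $g$ divides $\pi(a)^\top\tau\Psi\in\mathcal V$. This element is nonzero for all but finitely many $a$.

As $\omega^0$ varies, the pairs $(a,y)$ so obtained are dense in a nonempty open set. Since $Z(\mathcal V)$ is algebraic, it contains $aW+\widetilde W-y$ for all $(a,y)$. ∎

**Proof of Theorem 1.** *Upper bounds.* For (i), use (3) with $m=s$. For (ii), take the least $m\ge0$ with $2^m\ge\sqrt{p/2}$. Then $m\le s$ and $2^m<\sqrt{2p}$, so $N_m\le3\sqrt{p/2}$. The middle inequality of (ii) holds because $\mathcal X_{\rm bin}\subset\mathcal X_s$.

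*Passage to monomials.* Suppose there is a lift of dimension $N-1$, and let $\mathcal V$ be given by Lemma 5. Use the affine coordinates

$$b_l,\qquad \rho_i=1+p_i,\qquad c_0=1+e,\qquad c_j=1+e+q_j .$$

Write $b_0=1$, and $\rho^v=\prod_i\rho_i^{v^{(i)}}$ for binary $v$. We identify a family $\mathcal G\subset Z(\mathcal V)$ for each case set.

Over $\mathcal X_{\rm bin}$, take $x$ to be a unit vector, and $u$ to be zero or a unit vector. Then $f=(a+b_l)\rho^vc_j$. By scaling and closure, $Z(\mathcal V)$ contains the family

$$\lambda\, b_l\rho^vc_j-y,\qquad \lambda,y\in\mathbb R,\quad 0\le l\le m_0,\quad v\in\{0,1\}^{m_1},\quad 0\le j\le m_2.\tag{6}$$

Over $\mathcal X_s$, the coefficient vectors of each nonbinary factor of (2), together with their scalar multiples, fill a set with nonempty interior. Since $Z(\mathcal V)$ is algebraic, it contains the family

$$\rho^v\,\lambda_0(b)\prod_{i>s}\lambda_i(\rho_i)\,\lambda(c)-y,\qquad v\in\{0,1\}^s,\quad y\in\mathbb R,\tag{7}$$

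where $\lambda_0,\lambda_i$ are arbitrary affine functions and $\lambda$ is an arbitrary linear form.

Let $\mathcal G$ be (6) or (7), as appropriate. It is invariant under rescaling the coordinates. Assign integer weights to the coordinates so that distinct monomials of degree at most $\bar d$ have distinct weights. By elimination, $\mathcal V$ has a basis with distinct leading monomials. Let $A$ be the set of their exponents, so that $|A|\le N$.

Multiply each coordinate by $t$ raised to its weight, and call the resulting space $\mathcal V_t$. As $t\to\infty$, this space converges to the span of the leading monomials. By invariance, each nonzero $g\in\mathcal G$ has a multiple of unit norm in every $\mathcal V_t$. The multiples of $g$ of degree at most $\bar d$ form a closed subspace. Passing to a convergent subsequence therefore gives:

$$\text{every nonzero }g\in\mathcal G\text{ has a nonzero multiple with all exponents in }A.\tag{8}$$

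*Lower bound in (ii).* Let $\gamma$ be the exponent of one of the $p$ monomials $b_l\rho^vc_j$. By (8), some nonzero product $(b_l\rho^vc_j-1)h$ has all its exponents in $A$. Take a line of direction $\gamma$ that meets the support of $h$. The first exponent of $h$ on this line survives in the product, and so does the last exponent plus $\gamma$. Hence two points of $A$ differ by a nonzero multiple of $\gamma$. For each $\gamma$, join one such pair by an edge.

The $p$ vectors $\gamma$ are distinct vertices of the unit cube, so no three are collinear. They also lie in the affine hyperplane where the total degree in $c$ is $1$. Thus any two or three of them are linearly independent. The $p$ edges are therefore distinct and form no triangle. Lemma 2(a) gives $p\le N^2/4$.

*Lower bound in (i).* Put $\bar p=p/2^s$, so that $\bar p\ge2^s$, and let

$$g_0=\Big(\sum_{l=0}^{m_0}b_l\Big)\prod_{i>s}(1+\rho_i)\Big(\sum_{j=0}^{m_2}c_j\Big).$$

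Its $\bar p$ exponents are vertices of the unit cube, and hence of its Newton polytope. By Lemma 2(b), every nonzero multiple of $g_0$ has at least $\bar p$ terms.

Grade monomials by their degrees in $\rho_1,\dots,\rho_s$ and their total degree in $c$. Then $\rho^vg_0$ is homogeneous of grade $(v,1)\in\mathbb Z^{s+1}$. For each $v\in\{0,1\}^s$, (8) provides a nonzero product $(\rho^vg_0-1)h$ with exponents in $A$.

Take a line of direction $(v,1)$ that contains a grade of $h$. Let $h^-$ and $h^+$ be the first and last nonzero homogeneous components of $h$ on this line. Then $-h^-$ and $\rho^vg_0h^+$ are homogeneous components of the product. So $A$ has at least $\bar p$ points of some grade $\mu_v$. It also has a point of grade $\mu_v-k_v(v,1)$ for some integer $k_v\ge1$.

If two of the $\mu_v$ differ, then $|A|\ge2\bar p\ge\bar p+2^s$. If they all coincide, the $2^s$ grades $\mu_v-k_v(v,1)$ differ from one another and from the common $\mu_v$. Again $|A|\ge\bar p+2^s$. In both cases $N-1\ge p/2^s+2^s-1$. ∎

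**Proof of Theorem 2.** Write

$$r_k=G_k(f_k)-G_k(y_k),\qquad \nu_{k+1}=z_{k+1}-G_k(f_k),\qquad h_k=\zeta_k^\top\Phi_k .$$

Then $\varepsilon_{k+1}=r_k+\nu_{k+1}$ and $|\varepsilon_{k+1}|\le\Delta$, and Lemma 3 applies to $\nu_{k+1}$. Since $G_k$ is nondecreasing and $|f_k|\le B$, the choice of $y_k$ ensures $h_kr_k\le0$.

The recursion gives

$$P_n^{-1}=I+\sum_{k<n}\Phi_k\Phi_k^\top,\qquad P_n^{-1}\zeta_n=\sum_{k<n}\Phi_k\varepsilon_{k+1}.$$

For $V_n=\zeta_n^\top P_n^{-1}\zeta_n$, direct expansion yields

$$V_{k+1}-V_k=\frac{\gamma_k\varepsilon_{k+1}^2+2h_k\varepsilon_{k+1}-h_k^2}{1+\gamma_k}\le\Delta^2\log(1+\gamma_k)+\frac{2h_k\nu_{k+1}-h_k^2}{1+\gamma_k}.$$

Apply Lemma 3 with coefficients $2h_k/(1+\gamma_k)$ and $\eta=1/4$. Since $\prod_{k<n}(1+\gamma_k)=\det P_n^{-1}$, with probability at least $1-\delta/2$ we have for all $n$

$$V_n\le\Delta^2\log\det P_n^{-1}+\frac{\Delta^2}2\log\frac2\delta.\tag{9}$$

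Put $t_k=\theta^\top\Phi_k$, $X_n=\sum_{k<n}t_kr_k$ and $\mu=\underline g/\overline D$. The function $G_k$ is 1-Lipschitz because $S_k$ is. Together with (4) and Assumption 3, this gives

$$X_n\ge\mu\sum_{k<n}t_k^2,\qquad X_n\ge\underline D\sum_{k<n}R_k.\tag{10}$$

Apply Lemma 3 with coefficients $-t_k$ and $\eta=\mu/4$. With probability at least $1-\delta/2$, for all $n$,

$$\theta^\top P_n^{-1}\zeta_n=X_n+\sum_{k<n}t_k\nu_{k+1}\ge\frac34X_n-\frac{\Delta^2}{2\mu}\log\frac2\delta .$$

On the other hand, Young's inequality and (10) give

$$\theta^\top P_n^{-1}\zeta_n\le\frac\mu4\,\theta^\top P_n^{-1}\theta+\frac{V_n}\mu\le\frac\mu4\|\theta\|^2+\frac{X_n}4+\frac{V_n}\mu .$$

Combining these two inequalities with (9), we obtain

$$X_n\le\frac\mu2\|\theta\|^2+\frac{2\Delta^2}\mu\Big(\log\det P_n^{-1}+\log\frac2\delta\Big).\tag{11}$$

The arithmetic–geometric mean inequality gives $\log\det P_n^{-1}\le N_m\log(1+nK/N_m)$. Now (5) follows from (10) and (11).

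For the last assertion, choose $m$ as in the proof of Theorem 1(ii), so that $N_m\le3\sqrt{p/2}$. Divide (5) by $\log n$, let $n\to\infty$, and then let $\delta\to0$. ∎

**Proof of Corollary 1.** Let $D_k(\vartheta)$ be the denominator in (3) for the $k$-th case. Then

$$\theta(\vartheta)^\top P_n^{-1}\theta(\vartheta)=\|\theta(\vartheta)\|^2+\sum_{k<n}D_k(\vartheta)^2\big(f(\chi_k,\vartheta)-y_k\big)^2 .$$

By (10) and (11), this is $O(\log n)$ almost surely at $\vartheta^*$, and hence also at $\hat\vartheta_n$. The denominators are bounded away from zero on $\mathcal K$. Thus both $\sum_{k<n}(f_k-y_k)^2$ and $\sum_{k<n}(f(\chi_k,\hat\vartheta_n)-y_k)^2$ are $O(\log n)$. The triangle inequality completes the proof. ∎

## References

[1] F. Wang, L. Zhang and L. Guo, "Applications of nonlinear recursive identification theory in sentencing data analyses," *Scientia Sinica Informationis*, 2022.

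[2] Y. Jin, X. Zheng and L. Guo, "Adaptive sentencing prediction with guaranteed accuracy and legal interpretability," arXiv:2505.14011.

[3] E.-W. Bai, "An optimal two-stage identification algorithm for Hammerstein–Wiener nonlinear systems," *Automatica*, 1998.

[4] L. Zhang and L. Guo, "Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation," arXiv:2207.02422.

[5] R. Dai, X. Zheng, F. Wang and L. Guo, "Judicial sentencing prediction based on hybrid models and two-stage learning algorithms," arXiv:2511.15374.

[6] P. K. Agarwal and J. Matoušek, "On range searching with semialgebraic sets," *Discrete Comput. Geom.*, 1994.

[7] B. Chornomaz, S. Moran and T. Waknine, "On reductions and representations of learning problems in Euclidean spaces," *Proc. STOC*, 2025.

[8] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, 2002.

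[9] M. Bun and M. Juvekar, "UPP$^{\rm cc}$ is not closed under intersection," arXiv:2610.37634.

[10] V. Timorin, "Planarizations and maps taking lines to linear webs of conics," arXiv:1108.1612.

[11] D. Grundmeier, J. Lebl and L. Vivas, "Bounding the rank of Hermitian forms and rigidity for CR mappings of hyperquadrics," arXiv:1110.4082.

[12] E. C. Levy, "Complex-curve fitting," *IRE Trans. Automatic Control*, 1959.

[13] V. Vovk, A. Takemura and G. Shafer, "Defensive forecasting," *Proc. AISTATS*, 2005.

[14] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, 1982.

[15] N. Cesa-Bianchi, A. Conconi and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, 2005.

[16] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[17] M. E. Taylor, *Partial Differential Equations III*, Springer, 2011.

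[18] W. Mantel, "Problem 28," *Wiskundige Opgaven*, 1907.

[19] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, AMS, 1996, Chapter 2.

[20] A. Járai, *Regularity Properties of Functional Equations in Several Variables*, Springer, 2005.
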